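# Learning Admissible Neural Heuristics for A\*: The Size of the Graph Matters

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks can supply heuristics for A\* on graphs far too large to tabulate. Futuhi and Sturtevant state a generalization bound for such heuristics that does not involve the number of states $n$. We show that this dependence cannot be removed, even for admissible heuristics on Rubik's Cube. On the $k\times k\times k$ cube with one-hot inputs, take a fully connected ReLU network with $W$ weights, of sufficiently large constant depth and polynomial width. The number of A\* expansions then has pseudo-dimension $\Theta(W\log n)=\Theta(Wk^2)$, whereas their bound would give $O(W\log k)$. With fewer than $\Theta(W\log n)$ samples, an admissible network can be within 1% of perfect search on every training instance and still expand $n^{\Omega(1)}$ states on 99% of test instances. We also find the tight dependence on solution length and on weight precision. Finally, we construct a graph with $m$ abstract states on which every learner needs $\Omega(W\log m/\epsilon^2)$ samples.

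## 1 Introduction

A\* (Hart et al., 1968) returns a shortest path whenever its heuristic is *admissible*, that is, bounded by the true distance $h^*$. How long it takes depends on which admissible heuristic it uses. When the heuristic is learned, we would like its speed on the training instances to predict its speed on new ones.

Sakaue and Oki (2022) studied this problem through the pseudo-dimension of the class $\mathcal U$ of performance functions. For tables on $n$ states with unit edge costs, they placed it between $\Omega(n)$ and $O(n\log n)$. Futuhi and Sturtevant (2026), motivated by Rubik's Cube, replaced the table by a ReLU network with $W$ weights, $L$ hidden layers, $U$ units and $\ell$ output classes. Their Theorem 6 states that

$$\mathrm{Pdim}(\mathcal U)=O\big(LW\log(U+\ell)+W\log(\ell\,|B|\,(L+1))\big),\tag{1}$$

where $B$ is the set of states met by a search that uses $h^*$. A term $W\log n$ enters only in their Theorem 7, which lets the goal vary. The proof of (1), however, compares heuristic values only on $B$, and a learned heuristic can lead A\* elsewhere. We therefore ask: *can sample complexity be independent of graph size, at least for admissible heuristics on a structured puzzle?*

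We give two negative answers.

First, we prove a lower bound of $\Omega(W\log n+LW\log w)$ for networks of width $w$ on Rubik's Cube itself. The goal is fixed, the input is the usual color encoding, and every heuristic in the construction is admissible. So (1) does not hold, and the term $W\log n$ is necessary even with a single goal. The bound is tight at bounded depth. The reason is that one evaluation of a shallow network reveals little about a weight, while a search can copy that weight onto the cube, where the network can read all of it.

Second, we show that the cost is not peculiar to uniform convergence. On a constructed graph with a pattern abstraction, every learning rule must pay it.

The appendix contains the related work and all proofs.

## 2 Background

We use the model of Futuhi and Sturtevant (2026). An instance is a start state $x$, and its optimal cost is $C^*=h^*(x)$. A heuristic is *consistent* if $h(a)\le1+h(b)$ on every edge $(a,b)$. Logarithms are in base 2.

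**A\* Algorithm.** A\* repeatedly selects a state of `OPEN` that minimizes $f=g+h$. It stops if that state is the goal and expands it otherwise. A closed state is reopened when its $g$-cost improves.

**Assumption 1.** The graph and goal are fixed, and all edges cost 1. Ties are broken by a fixed total order in which the goal comes first.

**Rubik's Cube.** A move of the $k\times k\times k$ cube turns one of its $3k$ layers by $90^\circ$, $180^\circ$ or $270^\circ$. The goal is a fixed coloring with a different color on each face, and the states are the colorings reachable from it. There are $n=2^{\Theta(k^2)}$ states, and the diameter is $\Theta(k^2/\log k)$ (Demaine et al., 2011). A state is encoded by $36k^2$ bits, one for each location and color.

**Neural Heuristics.** As in the experiments of Futuhi and Sturtevant, the network receives one state and predicts a class.

**Assumption 2.** The network is fully connected, with $w_0\le w$ inputs, $L\ge2$ hidden ReLU layers of width $w$, and $\ell\le w$ outputs, where $\ell>\max_v h^*(v)$. The value $h(v)\in\{0,\dots,\ell-1\}$ is the index of the first maximal output.

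The number of weights, including biases, is thus $W=\Theta(Lw^2)$.

**Performance Measure.** Let $u_h(x)$ be the number of expansions from $x$, capped at a time limit $H$. Solving $x$ takes at least $C^*$ expansions. Let $\mathcal U$ be the class of all $u_h$ with $h$ computed by the network, and let $\mathcal U_{\rm adm}$ be the subclass with $h$ admissible.

**Definition 1.** Instances $x_1,\dots,x_N$ are *shattered* if there are thresholds $z_1,\dots,z_N$ for which $(\mathbb I[u_h(x_i)\ge z_i])_{i\le N}$ takes all $2^N$ values. The *pseudo-dimension* is the largest such $N$.

Our upper bounds use only the standard counting argument of Bartlett et al. (1998, 2019).

**Proposition 1.** *On any $r$ states, the network computes at most $2^{O(LW\log(rW))}$ different heuristics.*

## 3 Sample Complexity Analysis

### 3.1 Lower bounds on Rubik's Cube

The main theorem shatters a large set of states, with nearly perfect search on one side and exponentially long search on the other.

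**Theorem 1.** *There are absolute constants $\alpha>0$ and $A$ with the following property. Consider the $k\times k\times k$ cube, an integer $D$ and a network such that*

$$k\ge A,\qquad k\le D\le k^2/\log k,\qquad L\ge A,\qquad w\ge k^A,\qquad W\le2^{\alpha k}.$$

*There is a set $X$ of states, all at the same distance $C^*\le D$ from the goal, with*

$$|X|\ge\alpha W(D\log k+L\log w).$$

*For every $S\subseteq X$, some choice of weights gives an admissible heuristic with which A\* makes*

- *at most $1.01\,C^*$ expansions from each $x\in S$, and*
- *at least $2^{\alpha D\log k}$ expansions from each $x\in X\setminus S$.*

The three corollaries below keep the hypotheses of Theorem 1.

**Corollary 1.** *If $L$ is bounded and $H\ge2k^2$, then $\mathcal U$ and $\mathcal U_{\rm adm}$ both have pseudo-dimension*

$$\Theta(W\log n)=\Theta(Wk^2).$$

*On the start states within distance $D$ of the goal, $\mathrm{Pdim}(\mathcal U_{\rm adm})=\Theta(WD\log k)$.*

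**Remarks on the earlier bounds.** Theorem 1 holds for every tie order allowed by Assumption 1, including an order by increasing $h^*$. With that order, a search using $h^*$ expands a single optimal path, so $|B|=O(k^3)$. At bounded depth and polynomial width, (1) would then give $O(W\log k)$, which Corollary 1 contradicts. The true dependence on solution length is linear.

For $L\le w$ and $D=\lfloor k^2/\log k\rfloor$, our lower bound has the same order as the goal-dependent bound stated in their Theorem 7. Neither term of that bound can therefore be lowered.

**Corollary 2.** *Let $N$ training instances be drawn independently and uniformly from $X$.*

1. *If $N\le|X|/100$, then for every sample some admissible network solves all training instances in at most $1.01\,C^*$ expansions and needs at least $2^{\alpha D\log k}$ expansions on 99% of $X$.*
2. *If $2D\le H\le2^{\alpha D\log k}$, then*

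$$\mathbb E\sup_{u\in\mathcal U_{\rm adm}}\Big(\mathbb E_x\,u(x)-\frac1N\sum_{i=1}^Nu(x_i)\Big)=\Omega\Big(H\min\Big\{1,\sqrt{WD\log k/N}\Big\}\Big).$$

*The second bound is tight when $L$ is bounded.*

**Extension to Bounded Precision.** Theorem 1 uses integer weights with $\mathrm{poly}(k)$ bits. With $\tau$-bit weights, there are at most $2^{W\tau}$ networks. This trivial count cannot be improved.

**Corollary 3.** *Let $H\ge2k^2$, and restrict the weights to $\tau$-bit integers, where $A\log W\le\tau\le k^2/\log k$. Then $\mathrm{Pdim}(\mathcal U_{\rm adm})=\Theta(W\tau)$.*

### 3.2 Lower bounds for every learner

A particular learning rule might succeed even where uniform convergence fails. The next theorem rules this out in general when the heuristic sees only an abstract state, as a pattern database does.

**Theorem 2.** *There is an absolute constant $A$ with the following property. Let $\kappa\ge A$, and consider a network with $L\ge A$, $w\ge\kappa^A$, $w_0\ge A\kappa$, $\ell\ge A\kappa$ and $W\le2^\kappa$. There are an undirected graph, a tie order, and an abstraction with $m=2^{\Theta(\kappa)}$ binary-encoded abstract states such that the following holds for $H=3\kappa+1$ and $0<\epsilon\le1/400$.*

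*Suppose a learner returns a function of the abstract state, not necessarily a network. Suppose also that for every instance distribution, with probability at least $0.99$, its expected performance is within $\epsilon H$ of the best admissible and consistent network on the abstract states. Then it uses*

$$\Omega(W\log m/\epsilon^2)$$

*samples. When $L$ is bounded, empirical risk minimization attains this bound.*

## 4 Conclusion and Future Work

For bounded-depth networks on Rubik's Cube, a uniform guarantee on search effort costs $\Theta(\log n)$ samples per weight, and admissibility does not reduce this cost. The results are asymptotic and concern worst-case weights. They give no numerical bound for the $3\times3\times3$ cube and do not describe the networks that gradient descent finds.

Our heuristics on the cube are inconsistent, and Theorem 2 uses a constructed graph. We leave open whether Theorem 1 holds for consistent heuristics and whether Theorem 2 holds on the cube.

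# Appendix

## A Related Work

The closest earlier lower bound for A\* is the $\Omega(n)$ bound of Sakaue and Oki (2022). It uses one free parameter per state, inadmissible heuristics, and edges that change between instances. Eden et al. (2022) bound the size of the embeddings and labels needed for fast search. The neural analysis of Futuhi and Sturtevant (2026) adapts that of Cheng et al. (2024), where a network is evaluated once per instance. For a single evaluation, the VC dimension is $O(LW\log W)$ (Bartlett et al., 2019), so the term $W\log n$ has to come from the search.

Repeated evaluation is known to increase capacity in other settings. Sabato and Tishby (2012) show logarithmic growth with bag size in multiple-instance learning. Joshi et al. (2025) construct classes whose VC dimension grows linearly with the number of autoregressive steps. Doron-Arad et al. (2026) show that iterating one linear threshold function can raise its VC dimension from linear to quadratic. Our idea of revealing a parameter one prefix at a time is in the same spirit. The difficulty here is that the graph and features are prescribed, and the heuristic must be admissible at every state.

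We borrow several tools. Bit extraction in Lemma 1(b) is due to Bartlett et al. (1998, 2019). Grouping columns by their pattern on a few rows, used in Lemma 3, is due to Demaine et al. (2011), as is the counting bound on distance. What Lemma 3 adds is that every intermediate state reveals the moves made so far. The function $\bar h$ below is an additive pattern heuristic (Korf and Felner, 2002), and counting the moves required at each layer index appears in Demaine et al. (2018).

## B Proofs for Neural Networks

**Proof of Proposition 1.** Any $M\ge W$ polynomials of degree at most $\delta$ in $W$ variables have at most $2(2eM\delta/W)^W$ patterns of positive and nonpositive values (Anthony and Bartlett, 1999, Theorem 8.3).

Fix the activation patterns of the first $j-1$ layers on the $r$ states. The $rw$ preactivations of layer $j$ are then polynomials of degree at most $j$ in the weights. Once all hidden patterns are fixed, the heuristic is determined by the signs of at most $r\ell^2$ output differences, each of degree at most $L+1$. Each of these $L+1$ stages multiplies the count by $(rW)^{O(W)}$. ∎

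A *circuit* will mean a feedforward circuit of linear threshold gates with integer weights.

**Lemma 1.** *Consider two circuits, each of size at most $z$ and depth at most $\delta$. The first maps the input bits of $v$ to an address $i(v)\in\{0,1\}^\mu$. The second maps the input bits and an integer $\theta$ to the one-hot code of a class $F(v,\theta)$. Suppose $w/(z+w_0)$ and $L/\delta$ exceed a suitable constant. There is an absolute $\alpha_0>0$ such that the network can compute $v\mapsto F(v,\theta_{i(v)})$*

*(a) for every table $(\theta_i)$ of nonnegative integers, if $2^\mu\le\alpha_0W$;*

*(b) for every table $(\theta_i)$ of bits, if $2^\mu\le\alpha_0WL\log w$.*

**Proof.** One unit passes a nonnegative value to the next layer. Two units simulate a gate, since $\mathbb I[\xi\ge1]=\mathrm{ReLU}(\xi)-\mathrm{ReLU}(\xi-1)$ for integer $\xi$. Each circuit therefore takes $O(\delta)$ layers of $O(z+w_0)$ units, and the input and address can be carried throughout. It remains to compute $\theta_{i(v)}$. Let $q$ and $J$ be the largest powers of two with $q\le w/10$ and $J\le L/4$.

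(a) Pad the address and split it into $(j,a,b)\in[J]\times[q]\times[q]$. The Hamming distance $\mathrm{dist}$ to a fixed string is affine in the address bits. So $q$ units compute $\beta_{b'}=\mathrm{ReLU}(1-\mathrm{dist}(b,b'))=\mathbb I[b=b']$, and we carry these values forward. In the $j'$-th of the next $J$ layers, place for each $a'\in[q]$ the unit

$$\mathrm{ReLU}\Big(\sum_{b'}\theta_{j'a'b'}\,\beta_{b'}-\theta_{\max}\cdot\mathrm{dist}\big((j,a),(j',a')\big)\Big),$$

where $\theta_{\max}$ is the largest entry. This unit equals $\theta_{jab}$ if $(j',a')=(j,a)$, and is zero otherwise. One more unit per layer accumulates the sum. The table has $Jq^2=\Omega(W)$ entries.

(b) Store integers with $J$ base-$q$ digits, and fetch one as in (a). The remaining address bits select a digit and a bit within it. Each of $J$ further layers removes the leading digit of the current remainder $\rho$. At step $j'$, that digit is $\sum_{u=1}^{q-1}\mathbb I[\rho\ge uq^{J-j'}]$, which takes fewer than $2q$ units. Keep the selected digit by masking and accumulating as in (a).

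Every bit of this digit is a linear combination of the indicators $\mathbb I[\text{digit}\ge u]$, so a constant number of further layers returns the selected bit. This addresses $\Omega(J^2q^2\log q)=\Omega(WL\log w)$ bits using $2J+O(\delta)\le L$ layers. ∎

## C Proofs for Rubik's Cube

### C.1 Auxiliary lemmas

The first lemma is the usual invariant of Hart et al. (1968).

**Lemma 2.** *Let $v_0,\dots,v_j$ be a path from the start state. Before each selection, either all its states have been expanded, or some $v_i$ is in* `OPEN` *with $g(v_i)\le i$.*

**Proof.** Take the first $v_i$, if any, that has not been expanded with $g(v_i)\le i$. Either it is the start, or its predecessor was expanded with cost at most $i-1$. Hence $g(v_i)\le i$ now. A closed state was last expanded with its current cost, so $v_i$ is open. ∎

Center the cube at the origin. A *location* has one coordinate equal to $\pm k/2$ and two coordinates in $\{-\frac{k-1}2,-\frac{k-3}2,\dots,\frac{k-1}2\}$. Its *type* is the set of absolute values of the latter two coordinates. The *level* of a move is the absolute value of the coordinate of its layer. Level $\frac{k-1}2$ is *outer*, and the other positive levels are *inner*. Moves preserve types and satisfy two further properties:

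- **(F1)** A move of non-outer level $a$ moves only stickers whose type contains $a$.
- **(F2)** An outer move keeps a sticker on its face if the sticker's type consists of inner levels.

Call an inner level $a$ *displaced* if some location of type $\{a\}$ does not show its goal color. By (F1) and (F2), only a move of level $a$ can change whether $a$ is displaced.

For inner levels $a$ and $b$, we use the half turns

$$r_a:(a,X_2,X_3)\mapsto(a,-X_2,-X_3),\qquad c_b:(X_1,b,X_3)\mapsto(-X_1,b,-X_3).$$

The next lemma writes an arbitrary binary matrix on the cube in such a way that the history is always readable.

**Lemma 3.** *Let $K\ge4$ be a power of two and let $1\le s\le\log K$ be an integer. Let $P,Q$ be disjoint sets of inner levels with $|P|=s\lfloor K/s\rfloor\ge K/2$ and $|Q|=K$. There is a fixed sequence of $T\le2^{s+1}K^2$ moves $r_a$ $(a\in P)$ and $c_b$ $(b\in Q)$, together with a selection $\sigma(Y)\in\{0,1\}^T$ of at most $3K^2/s$ of them for each $Y\in\{0,1\}^{P\times Q}$, such that the following holds.*

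*Start from any state in which all locations of type contained in $P\cup Q$ show their goal colors. Let $v_p(Y)$ be the result of making the selected moves among the first $p$. Then:*

*(a) In $v_T(Y)$, location $(-a,b,-k/2)$ shows the color of the top face $X_3=k/2$ if and only if $Y_{ab}=1$.*

*(b) For $q\le p$, the bit $\sigma_q(Y)$ is determined by the colors in $v_p(Y)$ of at most $s+1$ locations, all of type contained in $P\cup Q$. The locations and the rule depend only on $p$ and $q$.*

**Proof.** Split $P$ into blocks of $s$ levels. Let $G_1=0,G_2,\dots,G_{2^s},G_{2^s+1}=0$ be a cyclic Gray code on $\{0,1\}^s$. For each block in turn, the sequence has two parts.

1. For $u=1,\dots,2^s$, it lists an *optional* $c_b$ for each $b\in Q$, followed by $r_a$ for the coordinate $a$ of the block in which $G_u$ and $G_{u+1}$ differ.
2. It then lists a *closing* $c_b$ for each $b\in Q$.

Select the optional $c_b$ of round $u$ exactly when column $b$ of $Y$, restricted to the block, equals $G_u$. Select all non-optional moves. A block lists at most $2^{s+1}K$ moves and selects $2K+2^s\le3K$ of them. It applies each $c_b$ twice.

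Fix $(a,b)\in P\times Q$ and consider the locations

$$o=(a,b,k/2),\qquad o_r=(a,-b,-k/2),\qquad o_c=(-a,b,-k/2).$$

The move $r_a$ swaps $o$ with $o_r$ and fixes $o_c$. The move $c_b$ swaps $o$ with $o_c$ and fixes $o_r$. All other moves in the sequence fix all three. Exactly one of these three stickers has the top color; call it the *token*. Earlier blocks apply $c_b$ an even number of times, so the token is at $o$ when the block of $a$ begins.

Let $\nu$ count the moves $c_b$ made since that block began. We claim that

$$\text{if }\nu\ge1,\text{ the token is at }o_c\iff Y_{ab}+\nu\text{ is odd}.\tag{2}$$

The number of moves $r_a$ before the first of these $c_b$ has parity $Y_{ab}$. So does the number between the first and the second.

- If $Y_{ab}=0$, the first $c_b$ takes the token to $o_c$. It stays there until the second returns it to $o$.
- If $Y_{ab}=1$, the token is at $o_r$ during the first $c_b$. It stays in $\{o,o_r\}$ until the second takes it from $o$ to $o_c$.

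After that, $r_a$ never occurs, and each $c_b$ exchanges $o$ and $o_c$. This proves (2). At the end $\nu$ is positive and even, which gives (a).

For (b), only optional moves need attention. Fix the block and column $b$ of move $q$. Location $(b,b,k/2)$ is exchanged with $(-b,b,-k/2)$ by $c_b$, and no other move in the sequence affects either. Its color therefore gives the parity of $\nu$.

We have $\nu=0$ exactly when $\nu$ is even and the block's closing $c_b$ comes after position $p$. In that case $\sigma_q=0$. Otherwise, (2) recovers the block's $s$ entries in column $b$ from $s$ more locations, and these entries determine $\sigma_q$. ∎

Call a circuit *small* if it has constant depth and $\mathrm{poly}(k)$ gates. Small circuits compute AND, OR, any function of $O(\log k)$ bits, and any function of an integer linear form with range $\mathrm{poly}(k)$.

**Lemma 4.** *Fix a state and a sequence of $\mathrm{poly}(k)$ moves of the forms $r_a$ and $c_b$. Given bits selecting a subsequence, a small circuit computes the resulting state.*

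**Proof.** These moves preserve the absolute value of each coordinate. On the at most eight locations with given $(|X_1|,|X_2|,|X_3|)$, only the two involutions $r_{|X_1|}$ and $c_{|X_2|}$ can act.

A word in two involutions traces a walk on a line whose edges carry the two labels alternately, and the endpoint determines the product. That endpoint is $\sum_j(-1)^{j-1}\varepsilon_j$, where $\varepsilon_j=\pm1$ records which involution is the $j$-th letter. The signs come from parities of prefix counts of the relevant selection bits. All these parities can be computed in parallel. The colors on the eight locations are then a function of one linear form of polynomial range. ∎

### C.2 Proof of Theorem 1

We first construct $\Omega(WD\log k)$ start states. From each one, A\* will follow a short walk that writes a matrix stored in a single weight. One entry of that matrix decides whether a large region with $h=0$ lies at the end of the walk.

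**Parameters.** Put $D_0=\lfloor\alpha_1D\rfloor$ for a small absolute constant $\alpha_1\le1/2$. Let $K$ be the largest power of two such that, with $s=\log K$,

$$\lambda:=1+3K^2/s\le D_0/100.$$

Since $k\le D\le k^2/\log k$, we have $K^2=\Theta(D\log k)$. If $\alpha_1$ is small, we also have $K\le k/100$.

Index the instances by $t=(i,j)\in\{0,1\}^\mu$. Here $i$ is one of $\Theta(W)$ addresses allowed by Lemma 1(a), and $j$ takes $K^2/2$ values. There are thus $\Omega(WD\log k)$ instances. Since $W\le2^{\alpha k}$, we may assume $4\mu\le k/10$.

Reserve the following disjoint sets of inner levels:

- a set $I$ of $4\mu$ levels, which will record $t$;
- one level $a_0$;
- two pairs $(P,Q)$ and $(P',Q')$ as in Lemma 3.

Identify the values of $j$ with distinct elements of $P\times Q$. All remaining levels, including the outer one, are *base* levels. At least $k/4$ of them are inner.

**A consistent lower bound.** Let $\phi(v)$ be the restriction of $v$ to locations whose type consists of base levels. Moves act on these restrictions, and moves of reserved levels act trivially. Let $h_\phi(v)$ be the distance from $\phi(v)$ to $\phi(\mathrm{goal})$.

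Lemma 3(a), applied to base levels, shows that $\phi$ takes $2^{\Omega(k^2)}$ values. There are only $9k$ moves, so some value is at distance $\Omega(k^2/\log k)$. This is at least $D_0$ when $\alpha_1$ is small. Hence there is a path $y_0=\mathrm{goal},y_1,\dots,y_{D_0}$ of base moves with $h_\phi(y_d)=d$.

Let $Z(v)$ be the set of displaced levels in $I$, and put

$$\bar h(v)=h_\phi(v)+|Z(v)|.$$

A move changes at most one of the two terms, and by at most 1. As $\bar h(\mathrm{goal})=0$, the function $\bar h$ is consistent and admissible.

**Start states.** Divide $I$ into $\mu$ consecutive groups of four. From each group, let $Z_t$ contain the first two levels if the corresponding bit of $t$ is 0, and the last two otherwise. Two properties follow:

- **(Z1)** If $t'\ne t$, then $|Z_{t'}\setminus Z_t|\ge2$.
- **(Z2)** An initial segment of $Z_{t'}$ that is contained in $Z_t$ is an initial segment of $Z_t$. Indeed, $t$ and $t'$ agree on every group that the segment meets.

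For $Z\subseteq I$, let $y[Z]$ be $y_{D_0}$ after the commuting moves $r_a$, $a\in Z$. Its displaced levels in $I$ are exactly $Z$. Our start states are $x_t=y[Z_t]$.

The *home path* of $t$ undoes these moves from the largest level to the smallest, and then follows $y_{D_0},\dots,y_0$. Its length equals $\bar h(x_t)$, so it is optimal and $C^*=D_0+2\mu\le D$.

**The heuristic.** Given $S$, choose matrices $Y^i$ with $Y^i_j=\mathbb I[x_{(i,j)}\notin S]$, and set the unused entries to zero.

For $t=(i,j)$, apply $r_{a_0}$ to $x_t$. By (F1) and (F2), the result is a valid starting state for Lemma 3 on $(P,Q)$. The *walk* of $t$ is the set of resulting states $v_p(Y^i)$, $0\le p\le T$. It has at most $\lambda$ elements.

If $Y^i_j=0$, the *trap* of $t$ is empty. Otherwise it consists of all states that agree with $v_T(Y^i)$ on every location whose type avoids $P'\cup Q'$.

Every state $v$ in the walk or trap of $t$ has $Z(v)=Z_t$ and $\phi(v)=\phi(y_{D_0})$. It also has $a_0$ displaced, which no state on a home path does. Define $h$ by the first applicable case:

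$$h(v)=\begin{cases}0&\text{if $v$ is in some walk or trap},\\ \bar h(v)-1&\text{if $v\ne\mathrm{goal}$ is on some home path},\\ \bar h(v)&\text{if $\phi(v)$ is within one move of some $\phi(y_d)$},\\ 0&\text{otherwise.}\end{cases}$$

Then $0\le h\le\bar h\le h^*$, so $h$ is admissible.

**The search from $x_t\in S$.** Let $E$ be the union of the walk and home path of $t$. We show by induction that A\* selects only states of $E$.

Suppose this has held so far, and let $v\notin E$ be open. Since $v$ is a neighbor of $E$, its pattern $\phi(v)$ is within one move of some $\phi(y_d)$, and $|Z(v)\setminus Z_t|\le1$. By (Z1), and because the trap of $t$ is empty, $v$ is in no walk or trap. Two cases remain.

1. If $v$ is on no home path, consistency gives $f(v)=g(v)+\bar h(v)\ge\bar h(x_t)=C^*$.
2. If $v$ is on another home path, then $v=y[Z]$ with $Z\not\subseteq Z_t$, by (Z2). Hence $g(v)\ge|Z\triangle Z_t|\ge|Z_t|-|Z|+2$. As $h(v)=D_0+|Z|-1$, we get $f(v)\ge C^*+1$.

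By Lemma 2, some state on the home path of $t$ is open with its optimal $g$-cost. Either it has $f=C^*-1$, or it is the goal, which has $f=C^*$ and wins ties. So $v$ is not selected, completing the induction.

No state is expanded twice. An edge between the walk and the home path changes whether $a_0$ is displaced, so it has level $a_0$. It therefore preserves $Z(\cdot)$, and its end on the home path is $x_t$. The two parts of $E$ thus meet only at the start. On the walk $h=0$, so its states are expanded in breadth-first order. The home path is a shortest path and has no chords.

The number of expansions is therefore at most $C^*+\lambda\le1.01\,C^*$.

**The search from $x_t\notin S$.** Apply Lemma 3 on $(P',Q')$, starting from $v_T(Y^i)$. This gives at least $2^{K^2/2}$ distinct end states. By (F1), all intermediate states lie in the trap.

Each end state is thus reached from $x_t$ by a path of length at most $2\lambda<C^*$, along which $h=0$ after the start. By Lemma 2, until that end state has been expanded, some open state has $f<C^*$. The goal always has $f\ge C^*$. Hence A\* expands all of these $2^{\Omega(D\log k)}$ states before it stops.

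**Computing the heuristic.** We apply Lemma 1(a) to the table

$$\theta_i=\sum_{q=1}^T\sigma_q(Y^i)\,2^{T-q}.$$

A small circuit computes $Z(v)$, tests whether it equals some $Z_t$, and reads $t=(i,j)$. This supplies the address. If the test fails, the address is irrelevant and $v$ is in no walk or trap.

The second circuit recomputes $t$ and performs three steps for every $p\in\{0,\dots,T\}$ in parallel.

1. It applies the rules of Lemma 3(b) to $v$, obtaining a candidate prefix $\hat\sigma\in\{0,1\}^p$. Each rule reads $O(\log k)$ bits, and is extended arbitrarily to color patterns that cannot occur on a walk.
2. It computes the state $\hat v_p$ reached from $y_{D_0}$ by the moves $r_a$ for $a\in Z_t$, then $r_{a_0}$, then the moves selected by $\hat\sigma$. This uses Lemma 4.
3. With two threshold gates, it tests

$$0\le\theta_i-\sum_{q\le p}\hat\sigma_q2^{T-q}<2^{T-p}.\tag{3}$$

Condition (3) holds exactly when $\hat\sigma$ is a prefix of $\sigma(Y^i)$, and then $\hat v_p=v_p(Y^i)$. Conversely, if $v=v_p(Y^i)$, step 1 returns the true prefix. So $v$ is in the walk if and only if, for some $p$, condition (3) holds and $v=\hat v_p$.

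Step 1 reads only locations on which trap states agree with $v_T(Y^i)$. So $v$ is in the trap if and only if three conditions hold: (3) holds for $p=T$; $v$ agrees with $\hat v_T$ on all types avoiding $P'\cup Q'$; and the location of entry $j$ in Lemma 3(a) shows the top color.

A state is on a home path if it is some $y_d$, or if $Z(v)$ is an initial segment of some $Z_t$ and $v=y[Z(v)]$. The initial-segment test is an OR over lengths of an AND over groups, and the equality test uses Lemma 4.

Finally, at most $(D_0+1)(9k+1)$ patterns lie within one move of some $\phi(y_d)$. We hard-wire these patterns and their values of $h_\phi$.

Both circuits are therefore small, and neither depends on $S$. For sufficiently large $A$, Lemma 1(a) shows that the network computes $h$.

**The depth term.** Now let $t$ range over $\Theta(WL\log w)$ addresses allowed by Lemma 1(b), and put $\theta_t=\mathbb I[x_t\notin S]$. Since $\mu=O(\log W)$, we can again ensure $4\mu\le k/10$.

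Let the walk be the single state obtained from $x_t$ by $r_{a_0}$, and attach the trap to this state exactly when $\theta_t=1$. Both search analyses are unchanged. The second circuit uses only $p=0$ and reads $\theta_t$ directly.

Taking $X$ to be the larger of the two families of start states proves the theorem. ∎

### C.3 Proofs of the corollaries

**Proof of Corollary 1.** Theorem 1 shatters $X$ with threshold $2D$. Taking $D=\lfloor k^2/\log k\rfloor$ gives $\Omega(Wk^2)$. Proposition 1 with $r=n$ gives $\mathrm{Pdim}(\mathcal U)\le\log|\mathcal U|=O(Wk^2)$.

With a nonnegative admissible heuristic, Lemma 2 applied to an optimal path shows that every expanded state has $g\le C^*$. Starts within distance $D$ of the goal therefore involve only states within distance $2D+1$ of it. There are at most $(9k)^{2D+2}$ such states, and Proposition 1 gives $O(WD\log k)$. ∎

**Proof of Corollary 2.** For the first claim, let $S$ be the training set.

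For the second, let $M=|X|$, let $\hat p$ be the empirical distribution, and take $S=\{x:\hat p(x)>1/M\}$. The resulting performance function equals $H$ outside $S$ and is at most $1.01D$ on $S$. Its generalization gap is therefore at least

$$(H-1.01D)\cdot\tfrac12\sum_{x\in X}|\hat p(x)-1/M|.$$

If $N\le M/2$, the sum is at least 1. Otherwise, each sample count is binomial with variance $\varsigma^2\ge N/(2M)\ge1/4$ and fourth central moment at most $3\varsigma^4+\varsigma^2\le7\varsigma^4$. By Hölder's inequality, its mean absolute deviation is at least $\varsigma/\sqrt7$. The expected sum is thus $\Omega(\sqrt{M/N})$.

For bounded $L$, the previous proof shows that at most $2^{O(WD\log k)}$ performance functions occur on $X$. Hoeffding's inequality and a union bound give the matching upper bound. ∎

**Proof of Corollary 3.** Counting networks gives the upper bound.

For the lower bound, repeat the first construction of Section C.2 with $D=\lfloor k^2/\log k\rfloor$ and $s=1$. Let $K$ be the largest power of two with $K^2\le\tau/10$ and $1+3K^2\le D_0/100$. Then $K^2=\Theta(\tau)$, so there are $\Omega(W\tau)$ start states. For large $A$, we have $2^{K^2/2}\ge2D$, so they are still shattered.

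All weights are integers. Only the table lookup and test (3) use weights larger than $W^{O(1)}$, and these are at most $2^TW^{O(1)}$ in magnitude. Since $T\le4K^2\le0.4\tau$ and $\tau\ge A\log W$, every weight fits in $\tau$ bits. ∎

## D Proof of Theorem 2

**The graph.** Let $t=(i,j)$, where $i$ is one of $\Theta(W)$ addresses allowed by Lemma 1(a) and $j\in[\kappa]$. There are $M=\Theta(W\kappa)$ values of $t$.

For each $t$ and each $\xi\in\{0,1\}$, take a complete binary tree of depth $\kappa$ with root $x_{t,\xi}$. Below each leaf, attach two *corridors* labeled 0 and 1, each a path of $\kappa$ states. Join the last state of a corridor to the goal exactly when its label is $\xi$. Assign the goal depth $2\kappa+1$.

The abstraction forgets $\xi$, so $m=\Theta(M\kappa2^\kappa)=2^{\Theta(\kappa)}$. Encode an abstract state by $t$, its padded string of tree choices, its one-hot depth and its corridor label. This takes $O(\kappa)$ bits. Break ties by greater depth, then by abstract state, then by $\xi$.

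**Every heuristic makes a prediction.** Let $h$ be any function of the abstract state. The searches from $x_{t,0}$ and $x_{t,1}$ select the same abstract states up to and including the first end of a corridor. Let $\pi_h(t)$ be that corridor's label.

A search must expand the $2\kappa+1$ non-goal states of a solution path. If $\pi_h(t)\ne\xi$, it also expands a whole wrong corridor. Therefore

$$u_h(x_{t,\xi})\ge2\kappa+1+\kappa\,\mathbb I[\pi_h(t)\ne\xi].\tag{4}$$

**Networks attain equality for every prediction rule.** Given $\pi:[M]\to\{0,1\}$, let $\theta_i$ have binary digits $\pi(i,1),\dots,\pi(i,\kappa)$. In both trees of $t=(i,j)$, mark the path from the root to leaf $\theta_i$, together with corridor $\pi(t)$ below that leaf. Put

$$h(v)=2\kappa+1-\mathrm{depth}(v)-\mathbb I[v\text{ is marked}].$$

The marked set is closed under taking parents, so $h$ changes by at most 1 along each edge. Since $h(\mathrm{goal})=0$, it is consistent and admissible.

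Marking is decided by a prefix test as in (3). In a corridor, we also compare its label with bit $j$ of the leaf. These tests have constant depth and $\mathrm{poly}(\kappa)$ size, so Lemma 1(a) shows that the network computes $h$.

Marked states have $f=2\kappa$, and all other generated states have $f=2\kappa+1$. So A\* first expands the $2\kappa+1$ marked states. If $\pi(t)=\xi$, it then selects the goal. Otherwise, the deepest open state begins the other corridor of the same leaf, and A\* follows that corridor to the goal. Thus $\pi_h=\pi$, and (4) holds with equality.

**Reduction to classification.** A distribution on the roots is a distribution on labeled examples $(t,\xi)$. By (4) and the equality case, a heuristic within $\epsilon H$ of the best admissible and consistent network yields a classifier $\pi_h$ within $\epsilon H/\kappa<5\epsilon$ of the best function on $[M]$.

Agnostic learning of a class of VC dimension $M$, with accuracy $\epsilon'<1/64$ and failure probability below $1/64$, requires at least $M/(320\epsilon'^2)$ samples (Anthony and Bartlett, 1999, Theorem 5.2). Taking $\epsilon'=5\epsilon$ gives $\Omega(W\log m/\epsilon^2)$.

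For bounded $L$, Proposition 1 leaves at most $2^{O(W\log m)}$ network heuristics. By Hoeffding's inequality and a union bound, empirical risk minimization succeeds with $O(W\log m/\epsilon^2)$ samples. ∎
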